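\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\nex}{\mathcal{N}_{\mathrm{row}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
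\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Zero-Sum Fictitious Play Oscillates Unless It Locks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a zero-sum game, fictitious play approaches the set of Nash equilibria but need not approach any one of them. Moon (2026) proved that a player's empirical strategy fails to converge when that player's equilibrium set has positive measure, contains only fully mixed strategies, and does not contain the initial strategy. This paper removes the full-mixing assumption, weakens the measure assumption, and bounds the size of the oscillation. When the equilibrium set has positive measure, every trajectory either locks, in which case the player's ranking of its actions eventually stops changing, or oscillates by at least an explicit constant of the game. If the player has no duplicate actions, then for almost every prior only pure strategies can be limits. This yields necessary and sufficient conditions for non-convergence. Under Moon's assumptions, the set of limit points cannot be translated into the interior of the equilibrium set. The dichotomy extends to lower-dimensional equilibrium sets that have interior in a product of simplices. It does not follow from non-uniqueness alone: in every positive dimension short of the full one, we construct a fully mixed equilibrium set on which fictitious play converges, without ties, from an open set of priors.
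\end{abstract}

\section{Introduction}
In fictitious play (FP), each player repeatedly chooses an action that would have done best against the opponent's past actions \citep{brown}. The empirical strategies approach the set of Nash equilibria (NE) in zero-sum games \citep{robinson} and in games with identical interests \citep{ms}, although they do not do so in general \citep{shapley}.

For zero-sum games, most later work concerns the speed of this approach. \citet{shapiro} extracted a polynomial rate from Robinson's argument, and \citet{alw21} obtained the rate $T^{-1/2}$ for diagonal games with lexicographic tie-breaking. Slower rates occur under adversarial tie-breaking \citep{dp}, and also when there are no ties after the first move \citep{wang,alw26}. None of these rates determines whether FP selects an equilibrium when there are many.

That question was taken up by \citet{moon}. Suitable choices among tied best responses can keep the process moving inside the NE set; see also the continuous-time example of \citet{lmz}. Moon's main theorem gives games in which no choice can stop it. It assumes that no action is strictly dominated, that Player~1's equilibrium set has positive measure, and that all of its elements are fully mixed. It concludes that Player~1's empirical strategy, if initialized outside this set, does not converge. The theorem gives no lower bound on the size of the oscillation. Moon asks for an exact characterization of non-convergence and presents two games, one violating each of the last two assumptions, whose behavior is examined only numerically.

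We strengthen this theorem in three directions. First, we remove the full-mixing assumption. If the equilibrium set has positive measure, then a convergent trajectory must end with Player~1 repeating one action or choosing among permanently tied actions. This leads to necessary and sufficient conditions for non-convergence, both for generic priors and for generic payoffs without priors (Corollary~\ref{cor:char}). Second, we quantify the oscillation. Its amplitude is at least the amount by which the value of the game rises when its constant columns are deleted, and under Moon's assumptions the set of limit points cannot be translated into the interior of the equilibrium set (Theorem~\ref{thm:full} and Corollary~\ref{cor:mixed}). Third, we allow equilibrium sets of measure zero. Theorem~\ref{thm:main} requires only that the set have interior after the total probabilities of certain groups of actions are fixed. Some condition of this kind is needed, since Theorem~\ref{thm:counter} gives robustly convergent examples in every positive dimension short of the full one.

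Our starting point is Moon's observation that the opponent's deviations from its equilibrium action create a payoff imbalance proportional to their number. In place of Moon's separate interior and boundary arguments, we use a single summation by parts, which needs neither a limit point nor full support. For positive-measure sets we also adapt Robinson's induction to show that the number of deviations is only polylogarithmic in time.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:ties} explains why ties matter once full mixing is dropped, and Section~\ref{sec:slices} introduces the condition that replaces positive measure. The main results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:discussion} gives the convergent examples and applies the results to Moon's two numerical examples.

\textbf{Notation}. We write $[n]=\{1,\dots,n\}$, $\bfe_i$ for a standard basis vector, $\one$ for the all-one vector, and $S_n$ for the probability simplex in $\RR^n$. Vectors are bold and their coordinates are not. For $B\subseteq[n]$, let $x_B=\sum_{i\in B}x_i$. Unless stated otherwise, the interior and the Lebesgue measure $\mu$ of a subset of $S_n$ are taken in the affine hull $\aff(S_n)$. A strategy is fully mixed if all of its coordinates are positive.

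\section{Preliminaries}\label{sec:prelim}
\subsection{Zero-sum Game}
Let $A\in\RR^{n\times m}$, with $n\ge2$, have rows $\bfr_i^\top$ and columns $\bfc_j$. Player~1 chooses $\bfx\in S_n$ to maximize $\bfx^\top A\bfy$, and Player~2 chooses $\bfy\in S_m$ to minimize it. The value and Player~1's equilibrium set are
\[
v=\max_{\bfx\in S_n}\min_{j\in[m]}\bfc_j^\top\bfx,
\qquad
\nex=\{\bfx\in S_n:\bfc_j^\top\bfx\ge v\text{ for all }j\in[m]\}.
\]
Action~$i$ of Player~1 is \emph{optimal} if $\bfe_i\in\nex$.

\subsection{Fictitious Play (FP)}
We use the model of \citet{moon}, written in terms of counts. An initial condition consists of weights $k_1,k_2\ge0$ and priors $\hat\bfx(0)\in S_n$ and $\hat\bfy(0)\in S_m$. A prior of weight zero is replaced by the zero vector, and we say that there are \emph{no priors} if $k_1=k_2=0$. Set $\bX(0)=k_1\hat\bfx(0)$ and $\bY(0)=k_2\hat\bfy(0)$. At time $k\ge0$ the cumulative payoffs are $\bU(k)=A\bY(k)$ and $\bV(k)=A^\top\bX(k)$. The players choose
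\[
p_k\in\argmax_{i\in[n]}U_i(k),\qquad q_k\in\argmin_{j\in[m]}V_j(k),
\]
and the counts become $\bX(k+1)=\bX(k)+\bfe_{p_k}$ and $\bY(k+1)=\bY(k)+\bfe_{q_k}$. The empirical strategies for $k\ge1$ are $\hat\bfx(k)=\bX(k)/(k+k_1)$ and $\hat\bfy(k)=\bY(k)/(k+k_2)$.

A \emph{trajectory} is any sequence obeying these rules, so a statement about all trajectories covers all tie-breaking rules. We denote the set of limit points of $\hat\bfx(k)$ by $\Omega$, and we say that the trajectory \emph{converges} if $\Omega$ is a single point.

The only result on FP that we use without proof is the theorem of \citet{robinson}: along every trajectory,
\[
\gap(k):=\max_i\bfr_i^\top\hat\bfy(k)-\min_j\bfc_j^\top\hat\bfx(k)\longrightarrow0.
\]
In particular, $\min_j\bfc_j^\top\hat\bfx(k)\to v$ and $\Omega\subseteq\nex$.

\section{Ties Can Cause Convergence}\label{sec:ties}
One might hope simply to replace the full-mixing assumption in Moon's theorem by the absence of optimal actions. The following game, taken from \citet{moon}, shows that this is not quite possible:
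\begin{equation}\label{eq:hexagon}
\tilde A=\begin{pmatrix}
1/24&0&0&1/8&0&1/8\\
1/24&1&0&1/8&1/8&0\\
1/24&0&1&0&1/8&1/8
\end{pmatrix}.
\end{equation}
Its value is $1/24$, and $\nex=\{\bfx\in S_3:x_2,x_3\ge1/24,\ \max_ix_i\le2/3\}$. This set has positive measure and contains no pure strategy.

\begin{proposition}\label{prop:ties}
The game \eqref{eq:hexagon} has a trajectory with no priors that converges to $(0,\frac12,\frac12)^\top$.
\end{proposition}

\begin{proof}
Each action in the following table is a best response. The third column gives $8\bU(k)$ up to a multiple of $\one$.
\[
\begin{array}{c|c|c|c}
k&\bX(k)&8\bU(k)&(p_k,q_k)\\\hline
0&(0,0,0)&(0,0,0)&(2,1)\\
1&(0,1,0)&(0,0,0)&(3,6)\\
2&(0,1,1)&(1,0,1)&(3,1)\\
3&(0,1,2)&(1,0,1)&(1,4)\\
4,\dots,8&(k-3,1,2)&(2,1,1)&(1,1)\\
9&(6,1,2)&(2,1,1)&(1,5)\\
10&(7,1,2)&(2,2,2)&(2,5)\\
11&(7,2,2)&(2,3,3)&
\end{array}
\]
From time $11$ on, let Player~1 alternate between Actions~2 and~3 while Player~2 plays Action~1. Then $\hat\bfx(k)$ stays in $\nex$, so column~1 remains a best response. This column is constant, so Actions~2 and~3 also remain best responses.
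\end{proof}

This trajectory depends on Player~1 switching forever between two actions that are exactly tied. The next definition excludes such behavior.

\begin{definition}
A trajectory is \emph{regular} if Player~1 breaks ties by a fixed priority order on its actions, or if Player~1's best response is unique at all sufficiently large times.
\end{definition}

Regularity places no restriction on Player~2. It holds under the usual lowest-index rule from every initial condition, and under every rule from almost every prior.

\begin{lemma}\label{lem:generic}
Suppose the rows of $A$ are distinct, and fix $k_2>0$. For almost every $\hat\bfy(0)\in S_m$, Player~1's best response is unique at all times on every trajectory.
\end{lemma}

\begin{proof}
A tie requires $(\bfr_i-\bfr_{i'})^\top(k_2\hat\bfy(0)+\bfz)=0$ for some $i\ne i'$ and $\bfz\in\ZZ_{\ge0}^m$. This is impossible if $\bfr_i-\bfr_{i'}$ is a nonzero multiple of $\one$. Otherwise it confines $\hat\bfy(0)$ to a proper affine subspace of $\aff(S_m)$. There are countably many triples $(i,i',\bfz)$.
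\end{proof}

\section{Thick Slices and Where They Occur}\label{sec:slices}
Positive measure means that, near some equilibrium, probability can be moved freely among all actions. We will require this only within groups of actions.

\begin{definition}
Let $\mathcal B$ be a partition of $[n]$ into \emph{blocks}. Let $(\pi_B)_{B\in\mathcal B}$ be a probability vector such that every block with $\pi_B=0$ is a singleton. The associated \emph{slice} is
\[
\Pi=\{\bfx\in S_n:x_B=\pi_B\text{ for all }B\in\mathcal B\}.
\]
It is \emph{thick} if $\nex\cap\Pi$ has nonempty interior in $\aff(\Pi)$. A column of $A$ is \emph{separating} if it is nonconstant on some block.
\end{definition}

A slice is a product of simplices, and its vertices are those of its points that use at most one action from each block. Let $J$ be the set of indices of separating columns. When $J\neq\emptyset$, define the \emph{margin}
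\[
\gamma=\max_{\bfx\in\Pi}\min_{j\in J}\bfc_j^\top\bfx-v.
\]

\begin{lemma}\label{lem:margin}
If $\bfx$ is an interior point of $\nex\cap\Pi$ in $\aff(\Pi)$, then $\bfc_j^\top\bfx>v$ for every $j\in J$. Hence $\gamma>0$ for every thick slice with $J\ne\emptyset$.
\end{lemma}

\begin{proof}
The directions of $\aff(\Pi)$ are the vectors that sum to zero on every block. A separating column therefore defines a nonconstant affine function on $\aff(\Pi)$. This function is at least $v$ near $\bfx$, so it cannot equal $v$ at $\bfx$.
\end{proof}

\subsection{Equilibrium Sets of Positive Measure}
The partition with one block gives $\Pi=S_n$, which is thick exactly when $\mu(\nex)>0$. Here $v+\gamma$ is the value of the game obtained by deleting the constant columns.

\citet{moon} constructs such games as $A=(v\one\mid G)$, where $G$ is any matrix whose value exceeds $v$. The set $\nex$ then contains Player~1's equilibrium strategies for $G$. Thus, if one of these is not fully mixed, Moon's theorem applies to no choice of $v$. By contrast, $A$ has no optimal action as soon as $v>\max_i\min_jG_{ij}$.

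\subsection{Equilibrium Sets of Measure Zero}
If $\nex$ is a segment parallel to $\bfe_i-\bfe_{i'}$, then it lies in a thick slice whose only nonsingleton block is $\{i,i'\}$. An example is the other game left unresolved by \citet{moon},
\begin{equation}\label{eq:segment}
\tilde A=\begin{pmatrix}1/8&1&0&0\\1/8&0&1&0\\0&0&0&1\end{pmatrix}.
\end{equation}
Its value is $1/9$, and $\nex=\{\bfx\in S_3:x_3=1/9,\ x_1,x_2\ge1/9\}$. The blocks are $\{1,2\}$ and $\{3\}$, the separating columns are $2$ and $3$, and $\gamma=1/3$.

\section{Fictitious Play Oscillates Unless It Locks}\label{sec:main}
Fix a thick slice. Extending the terminology of \citet{moon}, we call time $k$ a \emph{deviation} if $q_k\in J$. Let $D(T)$ be the number of deviations before time $T$. The trajectory \emph{locks} if it has finitely many deviations.

\begin{theorem}\label{thm:main}
Let $\Pi$ be a thick slice of a zero-sum game, and consider any trajectory with $\Omega\subseteq\Pi$.
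\begin{enumerate}
\item[(a)] If the trajectory does not lock, then some $j\in J$ satisfies
\begin{equation}\label{eq:osc}
\liminf_{k\to\infty}\bfc_j^\top\hat\bfx(k)=v,
\qquad
\limsup_{k\to\infty}\bfc_j^\top\hat\bfx(k)\ge v+\gamma/2.
\end{equation}
In particular, it does not converge.
\item[(b)] If the trajectory locks, then any two actions in the same block that are both played infinitely often have equal cumulative payoffs at all large times. If it is also regular, then it converges to a vertex of $\Pi$.
\end{enumerate}
\end{theorem}

The hypothesis $\Omega\subseteq\Pi$ is automatic when $\nex\subseteq\Pi$. In that case, if $\nex$ contains no vertex of $\Pi$, every regular trajectory satisfies \eqref{eq:osc}. The theorem also constrains equilibrium selection in an arbitrary zero-sum game: \emph{the limit of a convergent regular trajectory is a vertex of every thick slice that contains it.}

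We can say more under Moon's assumptions, which we impose one at a time.

\begin{assumption}\label{as:measure}
$\mu(\nex)>0$.
\end{assumption}

\begin{assumption}\label{as:mixed}
Every element of $\nex$ is fully mixed.
\end{assumption}

\begin{theorem}\label{thm:full}
Suppose Assumption~\ref{as:measure} holds, and take $\Pi=S_n$. Every trajectory satisfies
\begin{equation}\label{eq:rate}
D(T)=O\bigl((\log T)^{n+m-2}\bigr),
\qquad
\gap(T)=O\bigl((\log T)^{n+m-2}/T\bigr).
\end{equation}
If the trajectory does not lock, then \eqref{eq:osc} holds for some $j\in J$ with $\gamma$ in place of $\gamma/2$. If, in addition, every point of $\Omega$ is fully mixed, then no translate of $\Omega$ is contained in $\intr(\nex)$.
\end{theorem}

Closed billiard trajectories in a convex body share this last property \citep{bezdek}, and we borrow its formulation from that setting. The first corollary determines when non-convergence is forced under Assumption~\ref{as:measure} alone.

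\begin{corollary}\label{cor:char}
Suppose Assumption~\ref{as:measure} holds and the rows of $A$ are distinct.
\begin{enumerate}
\item[(a)] A regular trajectory converges if and only if Player~1 eventually repeats a single optimal action.
\item[(b)] Fix $k_1,k_2>0$. All trajectories fail to converge for almost every $(\hat\bfx(0),\hat\bfy(0))\in S_n\times S_m$ if and only if no optimal action is the unique best response to any $\bfy\in S_m$.
\item[(c)] Suppose $A=(v\one\mid G)$, where the difference of any two rows of $G$ has rationally independent entries, as it does for almost every $G$. Then all trajectories with no priors fail to converge if and only if Player~1 has no optimal action.
\end{enumerate}
\end{corollary}

The second corollary contains the main theorem of \citet{moon}, with weaker hypotheses and a stronger conclusion.

\begin{corollary}\label{cor:mixed}
Suppose Assumptions~\ref{as:measure} and~\ref{as:mixed} hold. If $\hat\bfx(0)\notin\nex$, or if the coordinates of $\bU(0)$ are not all equal, then no trajectory locks. Consequently, no translate of $\Omega$ is contained in $\intr(\nex)$. In particular, every ball containing $\Omega$ has radius at least the inradius of $\nex$. If $\nex$ is a simplex, then $\Omega$ meets each of its facets, and if $n=2$, then $\Omega=\nex$.
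\end{corollary}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:full}}\label{sec:proof}
Adding a constant to all entries of $A$, or multiplying them by a positive number, does not change the trajectories. Throughout this section we therefore assume that
\[
v=0\qquad\text{and}\qquad|A_{ij}|\le1\quad\text{for all }i,j.
\]
Define
\[
\bZ(k)=\sum_{l<k,\ q_l\in J}\bfe_{q_l},\qquad
\bfu(k)=A\bZ(k),\qquad
\beta(k)=-\min_jV_j(k).
\]
Thus $\bfu(k)$ is the part of Player~1's cumulative payoff that comes from deviations. We have $\beta(k)\ge0$ because $v=0$, and $\beta(k)=o(k)$ by Robinson's theorem. We also use the function
\[
h(\bfu)=\max_{\bfx\in\Pi}\bfx^\top\bfu=\sum_{B\in\mathcal B}\pi_B\max_{i\in B}u_i.
\]
When $J\ne\emptyset$, evaluating at a point that attains the margin gives
\begin{equation}\label{eq:hgamma}
h(\bfu(k))\ge\gamma D(k).
\end{equation}

\subsection{The Payoff Against Past Deviations}
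Within each block, Player~1 favors the actions that have done best against past deviations. The following lemma shows that its empirical strategy therefore does well against those deviations.

\begin{lemma}\label{lem:parts}
If $\Omega\subseteq\Pi$ and $D(T)\to\infty$, then
\begin{equation}\label{eq:parts}
\bX(T)^\top\bfu(T)\ge\sum_{k<T}h(\bfu(k))-o\bigl(TD(T)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $M_B(k)=\max_{i\in B}u_i(k)$, and let $B_k$ be the block containing $p_k$. The vector $\bU(k)-\bU(0)-\bfu(k)$ is constant on each block, and $p_k$ maximizes $U_i(k)$. Hence, with $C_0=2\|\bU(0)\|_\infty$,
\begin{equation}\label{eq:greedy}
u_{p_k}(k)\ge M_{B_k}(k)-C_0.
\end{equation}
Let $E_B(k)=X_B(k)-\pi_Bk$. Since $\Omega\subseteq\Pi$, we have $E_B(k)=o(k)$, and so
\[
\eta(T):=\max_{k\le T}\Bigl(\beta(k)+\sum_B|E_B(k)|\Bigr)=o(T).
\]

Consider $\Phi(k)=\bX(k)^\top\bfu(k)-\sum_BE_B(k)M_B(k)$. Then $\Phi(0)=0$, and
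\begin{align*}
\Phi(k+1)-\Phi(k)
&=u_{p_k}(k)-M_{B_k}(k)+h(\bfu(k))\\
&\quad+\bX(k+1)^\top\bigl(\bfu(k+1)-\bfu(k)\bigr)
-\sum_BE_B(k+1)\bigl(M_B(k+1)-M_B(k)\bigr).
\end{align*}
The first line on the right is at least $h(\bfu(k))-C_0$, by \eqref{eq:greedy}. The second line vanishes unless $k$ is a deviation. At a deviation, its first term is $V_{q_k}(k+1)\ge-\beta(k+1)$, and each $M_B$ changes by at most one. The second line is therefore at least $-\eta(T)$ when $k<T$.

Summing over $k<T$ and using $|M_B(T)|\le D(T)$, we obtain
\[
\bX(T)^\top\bfu(T)\ge\sum_{k<T}h(\bfu(k))-C_0T-2\eta(T)D(T).
\]
Both error terms are $o(TD(T))$.
\end{proof}

To use \eqref{eq:parts}, we need times $T$ at which the deviations are not concentrated in the recent past. When $D(T)>0$, put
\[
\rho(T)=\frac1{TD(T)}\sum_{k<T}D(k)\in[0,1].
\]

\begin{lemma}\label{lem:average}
If $D(T)\to\infty$ and $D(T)=O(T^\kappa)$ for some $\kappa>0$, then $\limsup_T\rho(T)\ge1/(1+\kappa)$.
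\end{lemma}

\begin{proof}
Otherwise there is $\sigma>1+\kappa$ such that $\rho(T)\le1/\sigma$ for all large $T$. The sum $F(T)=\sum_{k<T}D(k)$ is eventually positive and satisfies
\[
F(T+1)=F(T)+D(T)\ge(1+\sigma/T)F(T)
\]
for all large $T$. Hence $F(T)\ge cT^\sigma$ for some $c>0$ and all large $T$. This contradicts $F(T)=O(T^{1+\kappa})$.
\end{proof}

\subsection{Oscillation on a Thick Slice}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Since $D(T)\le T$, Lemma~\ref{lem:average} gives $\rho^*:=\limsup_T\rho(T)\ge1/2$. By compactness, there is a sequence of times tending to infinity along which
\begin{equation}\label{eq:subseq}
\rho(T)\to\rho^*,\qquad\hat\bfx(T)\to\bar\bfx\in\Omega,\qquad\bZ(T)/D(T)\to\blam\in S_m.
\end{equation}
Dividing \eqref{eq:parts} by $TD(T)$ and applying \eqref{eq:hgamma} yields
\begin{equation}\label{eq:limit}
\bar\bfx^\top A\blam\ge\gamma\rho^*.
\end{equation}
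Thus some $j$ with $\lambda_j>0$ satisfies $\bfc_j^\top\bar\bfx\ge\gamma\rho^*\ge\gamma/2$.

Every $j$ with $\lambda_j>0$ belongs to $J$ and is played infinitely often. At the times when it is played, $\bfc_j^\top\hat\bfx(k)=\min_l\bfc_l^\top\hat\bfx(k)$, and this minimum tends to zero. Therefore
\begin{equation}\label{eq:touch}
\liminf_{k\to\infty}\bfc_j^\top\hat\bfx(k)=\min_{\bfx\in\Omega}\bfc_j^\top\bfx=0
\qquad\text{whenever }\lambda_j>0.
\end{equation}
This proves \eqref{eq:osc}.

(b) Let $i$ and $i'$ lie in the same block. After the last deviation, $U_i(k)-U_{i'}(k)$ is constant. If both actions are played after that time, the constant is both nonnegative and nonpositive, so it is zero.

On a regular trajectory, two permanently tied actions cannot both be played infinitely often. Under a priority order the lower-ranked one is never chosen, and when best responses are unique neither is chosen. Each block therefore contains at most one action that is played infinitely often. Every point of $\Omega$ is supported on these actions and lies in $\Pi$. This determines the point uniquely and makes it a vertex of $\Pi$.
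\end{proof}

\subsection{Deviations Are Rare When the NE Set Has Positive Measure}
For the rest of Section~\ref{sec:proof}, suppose Assumption~\ref{as:measure} holds and $\Pi=S_n$. A constant column has entries at least $v=0$, whereas a best response to $\hat\bfx(k)\in S_n$ pays at most zero. Hence, at every time $k\ge1$ that is not a deviation, Player~2 plays a zero column and $\beta(k)=0$.

Let $\alpha(k)=\max_iU_i(k)$ and $H(k)=\alpha(k)+\beta(k)$. For $1\le s\le t$, write $D(s,t)=D(t)-D(s)$. Then
\begin{equation}\label{eq:speeds}
\|\bU(t)-\bU(s)\|_\infty\le D(s,t),\qquad\|\bV(t)-\bV(s)\|_\infty\le t-s.
\end{equation}
If a zero column is played at some time in $[s,t]$, then the last such time is at least $t-D(s,t)-1$, and so
\begin{equation}\label{eq:beta}
\beta(t)\le D(s,t)+1.
\end{equation}
If none is played, then $D(s,t)=t-s$. In both cases,
\begin{equation}\label{eq:crude}
\beta(t)-\beta(s)\le D(s,t)+1,\qquad H(t)-H(s)\le2D(s,t)+1.
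\end{equation}

The next lemma replaces the coefficient $2$ in \eqref{eq:crude} by an arbitrarily small one. The induction on the number of actions and the identity \eqref{eq:bilinear} come from \citet{robinson}. The new difficulty is that, by \eqref{eq:speeds}, the two payoff vectors move on different time scales.

We say that $[s,t]$ \emph{uses} the actions $p_s,\dots,p_t$ of Player~1 and $q_s,\dots,q_t$ of Player~2. Actions of different players are counted separately, so every interval uses between $2$ and $n+m$ actions.

\begin{lemma}\label{lem:robinson}
Fix $\delta\in(0,1)$. For every integer $\nu\ge2$ there is $C_\nu\ge1$ with the following property. If $T\ge3$, $1\le s\le t\le T$, and $[s,t]$ uses at most $\nu$ actions, then
\[
H(t)-H(s)\le3\delta(\nu-2)D(s,t)+C_\nu(\log T)^{\nu-2}.
\]
\end{lemma}

\begin{proof}
If $\nu=2$, the same pair $(p,q)$ is played throughout $[s,t]$. Then $H=U_p-V_q$ on this interval, and both $U_p$ and $V_q$ change by $A_{pq}$ at each step. Thus $H(t)=H(s)$.

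Now let $\nu\ge3$ and $s<t$. Put $R=C_{\nu-1}(\log T)^{\nu-3}$ and $K=\lceil R/\delta\rceil$.

\medskip\noindent\textbf{Step 1 (subdivision).}
Choose $s=t_0<t_1<\dots<t_L=t$ so that $D(t_{b-1},t_b)=K$ for $b<L$ and $D(t_{L-1},t_L)\le K$. Then $L\le D(s,t)/K+1$. Call the piece $[t_{b-1},t_b]$ \emph{full} if it uses every action used by $[s,t]$, and \emph{long} if
\[
t_b-t_{b-1}>\delta(t_b-s).
\]
A long piece with $b\ge2$ satisfies $t_b-s>(t_{b-1}-s)/(1-\delta)\ge e^\delta(t_{b-1}-s)$. Since $t_1-s\ge1$, there are at most $1+\delta^{-1}\log T$ long pieces.

\medskip\noindent\textbf{Step 2 (the initial portion).}
Let $\tau$ be the right endpoint of the last piece that is full and not long, and let $\tau=s$ if there is no such piece. We claim that
\begin{equation}\label{eq:prefix}
H(\tau)-H(s)\le2\delta D(s,t)+3K+1.
\end{equation}
Assume $\tau>s$. Write $\ell=\tau-s$, and let $\Delta$ denote the increment from time $s$ to time $\tau$.

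Every action used by $[s,t]$ is a best response at some time in the piece ending at $\tau$. On that piece, $D$ increases by at most $K$ and time by at most $\delta\ell$. By \eqref{eq:speeds}, every used row $i$ and used column $j$ satisfy
\[
U_i(\tau)\ge\alpha(\tau)-2K,\qquad V_j(\tau)\le-\beta(\tau)+2\delta\ell.
\]
Since $U_i(s)\le\alpha(s)$ and $V_j(s)\ge-\beta(s)$, it follows that
\[
\Delta U_i\ge\Delta\alpha-2K,\qquad\Delta V_j\le-\Delta\beta+2\delta\ell.
\]
We insert these bounds into
\begin{equation}\label{eq:bilinear}
(\Delta\bX)^\top\Delta\bU=(\Delta\bX)^\top A\,\Delta\bY=(\Delta\bY)^\top\Delta\bV.
\end{equation}
The coordinates of $\Delta\bX$ sum to $\ell$. On the right, zero columns contribute nothing, and the remaining coordinates of $\Delta\bY$ sum to $\Delta D$. Hence $\ell(\Delta\alpha-2K)\le\Delta D\,(-\Delta\beta+2\delta\ell)$, which rearranges to
\[
\Delta H\le2K+2\delta\,\Delta D+\Bigl(1-\frac{\Delta D}{\ell}\Bigr)\Delta\beta.
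\]
If $\Delta D=\ell$, the last term vanishes. Otherwise $[s,t]$ uses a zero column, and so does the full piece ending at $\tau$. Then \eqref{eq:beta} gives $\Delta\beta\le\beta(\tau)\le K+1$. This proves \eqref{eq:prefix}.

\medskip\noindent\textbf{Step 3 (the remaining pieces).}
Every piece after $\tau$ is long or is not full. By \eqref{eq:crude}, the long pieces increase $H$ by at most $(2K+1)(1+\delta^{-1}\log T)$ in total. Each of the others uses at most $\nu-1$ actions. By induction, their total contribution is at most
\[
3\delta(\nu-3)D(s,t)+LR\le3\delta(\nu-3)D(s,t)+\delta D(s,t)+R.
\]
Adding \eqref{eq:prefix} gives
\[
H(t)-H(s)\le3\delta(\nu-2)D(s,t)+R+3K+1+(2K+1)(1+\delta^{-1}\log T).
\]
Since $R\ge1$, $K\le2R/\delta$, and $\log T\ge1$, the terms not involving $D(s,t)$ are bounded by $R\log T$ times a constant depending only on $\delta$. This completes the induction.
\end{proof}

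\subsection{The Size of the Limit Set}
\begin{proof}[Proof of Theorem~\ref{thm:full}]
We first prove \eqref{eq:rate}. If $J=\emptyset$, then $D\equiv0$. Otherwise, since $\bU(T)-\bfu(T)$ is bounded, \eqref{eq:hgamma} gives
\[
H(T)\ge\alpha(T)\ge\gamma D(T)-O(1).
\]
Lemma~\ref{lem:robinson}, applied to $[1,T]$ with $\nu=n+m$ and $\delta=\gamma/(6(n+m))$, gives
\[
H(T)\le\tfrac\gamma2D(T)+O\bigl((\log T)^{n+m-2}\bigr).
\]
Together these prove the bound on $D(T)$. By \eqref{eq:speeds} and \eqref{eq:crude}, both $|\alpha(T)|$ and $\beta(T)$ are at most $D(T)+O(1)$. The bound on $\gap(T)=\alpha(T)/(T+k_2)+\beta(T)/(T+k_1)$ follows.

Now suppose the trajectory does not lock. Lemma~\ref{lem:average} applies with every $\kappa>0$, so $\rho^*=1$ in \eqref{eq:subseq}. Then \eqref{eq:limit} and \eqref{eq:touch} give \eqref{eq:osc} with $\gamma$ in place of $\gamma/2$.

For the last assertion, note that $h(\bfu(k))\ge h(\bfu(T))-(D(T)-D(k))$ for $k<T$. Substituting this into \eqref{eq:parts}, dividing by $TD(T)$, and passing to the limit along \eqref{eq:subseq}, we obtain
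\[
\bar\bfx^\top A\blam\ge h(A\blam)-(1-\rho^*)=\max_i\,(A\blam)_i.
\]
If $\bar\bfx$ is fully mixed, this forces $A\blam$ to be a multiple of $\one$.

Suppose that $\Omega+\bfz\subseteq\intr(\nex)$. Then $\one^\top\bfz=0$, and hence $\bfz^\top A\blam=0$. On the other hand, for each $j$ with $\lambda_j>0$, \eqref{eq:touch} provides $\bfx^j\in\Omega$ with $\bfc_j^\top\bfx^j=0$. Lemma~\ref{lem:margin} then gives $\bfc_j^\top\bfz=\bfc_j^\top(\bfx^j+\bfz)>0$. Thus $\bfz^\top A\blam>0$, a contradiction.
\end{proof}

\subsection{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:char}]
(a) A convergent trajectory locks, by Theorem~\ref{thm:main}(a). If it is regular, the proof of Theorem~\ref{thm:main}(b) shows that only one action is played infinitely often. This action is optimal because $\Omega\subseteq\nex$. The converse is immediate.

(b) By Lemma~\ref{lem:generic}, for almost every prior all of Player~1's best responses are unique. If a trajectory from such a prior converges, then (a) produces an optimal action that is the unique best response to some $\hat\bfy(k)$.

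Conversely, suppose an optimal action $i$ is the unique best response to some $\bfy\in S_m$. It is then the unique best response on a neighborhood of $\bfy$ in $S_m$. Take $\hat\bfy(0)$ in this neighborhood and $\hat\bfx(0)\in\intr(\nex)$. These priors form a set of positive measure. The half-open segment $[\hat\bfx(0),\bfe_i)$ lies in $\intr(\nex)$, where only constant columns are best responses, by Lemma~\ref{lem:margin}. By induction, Player~2 always plays a constant column and Player~1 always plays $i$. Hence $\hat\bfx(k)\to\bfe_i$.

(c) If $i$ is optimal, then playing $(i,1)$ at all times is a convergent trajectory with no priors. If no action is optimal, then the pure strategy $\hat\bfx(1)$ lies outside $\nex$, so Player~2 plays a column of $G$ at time~$1$. For $k\ge2$ and $i\neq i'$, the difference $U_i(k)-U_{i'}(k)$ is therefore a nontrivial integer combination of rationally independent numbers, and it is nonzero. The trajectory is regular, and (a) applies.
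\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mixed}]
Call time $k$ \emph{balanced} if $\hat\bfx(k)\in\nex$ and $\bU(k)$ is a multiple of $\one$. Suppose the trajectory locks. For large $k$ we have $\beta(k)=0$, so $\hat\bfx(k)\in\nex$. By Assumption~\ref{as:mixed}, every action of Player~1 is played infinitely often. Theorem~\ref{thm:main}(b) now shows that all large times are balanced.

We go backward in time, following the argument that \citet{moon} uses for interior points. Suppose time $k+1$ is balanced, and write $(p,q)=(p_k,q_k)$. Since $\hat\bfx(k+1)$ is not pure, $\bX(k)\ne0$. Since $\bU(k)+\bfc_q$ is a multiple of $\one$, the best response $p$ minimizes the entries of $\bfc_q$. Thus
\[
A_{pq}\le\bfc_q^\top\hat\bfx(k)=\min_j\bfc_j^\top\hat\bfx(k)\le0.
\]
But $0\le V_q(k+1)=(k+k_1)\,\bfc_q^\top\hat\bfx(k)+A_{pq}$, so both terms of this sum vanish. It follows that $\hat\bfx(k)\in\nex$ and that $\bfc_q$ is nonnegative. As $\hat\bfx(k)$ is fully mixed and $\bfc_q^\top\hat\bfx(k)=0$, we conclude that $\bfc_q=0$. Hence time $k$ is balanced. By induction time $0$ is balanced, contrary to the hypothesis.

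Theorem~\ref{thm:full} now gives the statement about translates, and the statement about balls follows from it. Suppose $\nex$ is a simplex and the compact set $\Omega$ misses a facet. Then one barycentric coordinate is bounded away from zero on $\Omega$. A small translation that decreases this coordinate and increases all the others moves $\Omega$ into $\intr(\nex)$, which is impossible. Finally, if $n=2$, then $\Omega$ contains both endpoints of $\nex$, and it is an interval because $\hat\bfx(k+1)-\hat\bfx(k)\to0$.
\end{proof}

\section{Discussion}\label{sec:discussion}
\subsection{Necessity of the Assumptions}
Theorem~\ref{thm:main} might suggest that any continuum of fully mixed equilibria prevents convergence from generic priors. This is false. Among conditions on the dimension of $\nex$ alone, Assumption~\ref{as:measure} cannot be weakened.

\begin{theorem}\label{thm:counter}
For all $n\ge3$ and $1\le d\le n-2$, there is a zero-sum game with $n$ rows, rational payoffs, and no strictly dominated actions such that:
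\begin{enumerate}
\item[(a)] $\nex$ has dimension $d$ and satisfies Assumption~\ref{as:mixed};
\item[(b)] for $k_1=k_2=1/2$, there is a nonempty relatively open set of priors in $(S_n\setminus\nex)\times S_m$ from which both players always have unique best responses and the trajectory converges.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. The smallest instance, up to scaling and the order of the columns, is
\[
\tilde A=\begin{pmatrix}2&-2&-1&3\\0&0&1&-1\\-2&2&-1&3\end{pmatrix},
\qquad
\nex=\{\bfx\in S_3:x_1=x_3,\ \tfrac12\le x_2\le\tfrac34\}.
\]
From priors near $\hat\bfx(0)=(\frac12,0,\frac12)^\top$ and $\hat\bfy(0)=\bfe_1$, FP selects the endpoint $(\frac14,\frac12,\frac14)^\top$. Here the two columns that Player~2 uses in equilibrium already change Player~1's ranking of every pair of actions. In the game \eqref{eq:segment}, they leave the ranking of Actions~1 and~2 untouched.

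\subsection{Moon's Two Examples}
The game \eqref{eq:hexagon} has no optimal action. By Corollary~\ref{cor:char}, FP fails to converge there from almost every prior under every tie-breaking rule, and from every initial condition under a priority order. The apparently convergent run reported by \citet{moon} starts from $\hat\bfy(0)=\frac16\one$, at which Actions~2 and~3 are exactly tied. Theorem~\ref{thm:main} shows that every convergent run in this game must end in a permanent tie, and Proposition~\ref{prop:ties} shows that such runs exist.

For the game \eqref{eq:segment}, Moon observed that some runs with random tie-breaking seem to settle at the midpoint of $\nex$, and left open whether convergence occurs. It does, but only by means of ties.

\begin{proposition}\label{prop:segment}
Consider the game \eqref{eq:segment}.
\begin{enumerate}
\item[(a)] If $k_2(\hat y_2(0)-\hat y_3(0))\notin\ZZ$, or if Player~1 uses a priority order, then
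\[
\limsup_k\hat x_1(k)-\liminf_k\hat x_1(k)\ge1/6.
\]
\item[(b)] With no priors and independent uniform tie-breaking, the trajectory converges with positive probability. Almost surely on this event, its limit is $(\frac49,\frac49,\frac19)^\top$.
\end{enumerate}
\end{proposition}

The proof is also in Appendix~\ref{app:proofs}.

\subsection{Can a Tolerance Repair the Stopping Criterion?}
\citet{moon} points out that a player who waits for its empirical strategy to converge may wait forever. By Theorem~\ref{thm:full}, the same is true of a player who only waits for it to settle within a small tolerance. If Assumption~\ref{as:measure} holds and the payoffs lie in $[-1,1]$, then the limit set of every trajectory that does not lock has $\ell_1$-diameter at least $\gamma$. Yet the duality gap of the same trajectory is $O(1/T)$ up to logarithmic factors, whereas in other zero-sum games it can decay at an arbitrarily slow polynomial rate \citep{alw26}. Large movements of the empirical strategy are thus compatible with very fast learning.

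\section{Conclusion}
On a thick slice, FP either stops changing its ranking of the actions within each block or keeps moving by an amount bounded below in terms of the game. For equilibrium sets of positive measure, this leaves only two ways to converge: repeating an optimal action, or choosing among permanently tied actions. For lower-dimensional sets, both forced oscillation and robust convergence occur.

We have not characterized convergence for all lower-dimensional equilibrium sets, and Theorem~\ref{thm:counter} shows that such a characterization must involve more than dimension. We also do not know whether the constants $\gamma/2$ and $\gamma$, or the power of the logarithm in \eqref{eq:rate}, are optimal. Finally, we have not determined whether the probability in Proposition~\ref{prop:segment}(b) is less than one.

\appendix
\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
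As in the constructions of \citet{wang} and \citet{alw26}, we prescribe stages of growing length and then verify that every prescribed action is a best response.

\medskip\noindent\textbf{Step 1 (three columns).}
Let $\theta_i=1/(2i-1)$ for $1\le i\le n-2$, and let $\theta_{n-1}=-1$. Call Actions $2,\dots,n-1$ the \emph{middle} actions. Define a fully mixed strategy $\bfx^*\in S_n$ by
\[
x^*_1=x^*_n=\tfrac14,\qquad x^*_i=\tfrac14(\theta_{i-1}-\theta_i)\quad(1<i<n).
\]
For $\epsilon\in(0,1/2)$, define $\bfa\in\RR^n$ by
\[
a_1=1,\qquad a_i=\epsilon(\theta_{i-1}+\theta_i)\quad(1<i<n),\qquad a_n=-1.
\]
Its coordinates are strictly decreasing, and $\bfa^\top\bfx^*=\frac\epsilon4(\theta_1^2-\theta_{n-1}^2)=0$. Define $\bfg\in\RR^n$ by
\[
g_{i+1}-g_i=\theta_i(a_i-a_{i+1})\quad(1\le i<n),\qquad\bfg^\top\bfx^*=0.
\]
Then $\bfa=\bfa^0+O(\epsilon)$ and $\bfg=\bfg^0+O(\epsilon)$, where
\[
\bfa^0=(1,0,\dots,0,-1)^\top,\qquad\bfg^0=\tfrac12(-1,1,\dots,1,-1)^\top.
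\]
These two vectors are also orthogonal to $\bfx^*$. The first three columns of the game will be $\bfa$, $-\bfa$, and $\bfg$.

Suppose $\bU=s\bfa+z\bfg$, with $s\in\ZZ+\frac12$ and $z\in\ZZ_{\ge0}$. Then
\[
U_i-U_{i+1}=(a_i-a_{i+1})(s-\theta_iz).
\]
The factor $s-\theta_iz$ is nondecreasing in $i$. Its absolute value is at least $1/(4n)$, because $\theta_i$ has an odd denominator smaller than $2n$. Player~1's unique best response is therefore the least $i$ with $s>\theta_iz$, or $n$ if there is no such $i$. This action does not depend on $\epsilon$. For fixed $\epsilon$, its advantage over the other actions is bounded below by a positive constant independent of $(s,z)$.

\medskip\noindent\textbf{Step 2 (the schedule).}
Start from $(s,z)=(\frac12,0)$. In stage $\ell=1,2,\dots$, let Player~2 play $\bfg$ once and then $(-1)^\ell\bfa$ for $4\ell-1$ steps, while Player~1 best responds. By induction, stage $\ell$ begins at
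\[
s=(-1)^{\ell+1}\bigl(2\ell-\tfrac32\bigr),\qquad z=\ell-1.
\]
In an odd stage, Player~1 begins with Action~1. During the remaining steps, $z=\ell$ and $s$ runs from $2\ell-\frac32$ down to $-2\ell+\frac12$. The stage thus consists of $\ell$ plays of Action~1, then $2\ell$ plays of middle actions, then $\ell$ plays of Action~$n$. In an even stage, the roles of Actions~1 and~$n$ are exchanged.

In either case, $s$ visits every half-integer in $(-\ell,\ell)$ exactly once during the middle portion. A middle action $i$ is therefore played $\langle\theta_{i-1}\ell\rangle-\langle\theta_i\ell\rangle$ times, where $\langle\cdot\rangle$ denotes the nearest integer. The error $\langle\theta_i\ell\rangle-\theta_i\ell$ is an odd periodic function of $\ell\in\ZZ$. It sums to zero over a period, so its partial sums are bounded. Writing $\bN(k)=\sum_{l<k}\bfe_{p_l}$, we conclude that $\bN(k)-k\bfx^*$ is bounded over the times $k$ at which a stage begins.

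Let $w(k)=(\bfa^0)^\top\bN(k)$ and $W(k)=\max\{1,|w(k)|\}$. If time $k$ comes $r$ steps after the beginning of stage $\ell$, with $0\le r<4\ell$, then the description above gives
\begin{equation}\label{eq:w}
w(k)=(-1)^{\ell+1}\min\{r,\ell,4\ell-r\},\qquad|(\bfg^0)^\top\bN(k)|\le\tfrac12|w(k)|.
\end{equation}
In particular, $k$ is within $2|w(k)|$ steps of the beginning of a stage. Hence
\begin{equation}\label{eq:xi}
\|\bN(k)-k\bfx^*\|_1\le CW(k),
\end{equation}
where $C$ depends only on $n$. Since $W(k)=O(\sqrt k)$, we have $\bN(k)/k\to\bfx^*$.

\medskip\noindent\textbf{Step 3 (Player~2's best responses).}
Let $\bX(0)=\frac14(\bfe_1+\bfe_n)$, so that $\bX(k)=\bX(0)+\bN(k)$. By \eqref{eq:xi} and orthogonality to $\bfx^*$,
\[
\bfa^\top\bX(k)=w(k)+O(\epsilon W(k)),\qquad
\bfg^\top\bX(k)=(\bfg^0)^\top\bN(k)-\tfrac14+O(\epsilon W(k)),
\]
uniformly in $k$.

Ignore the error terms for the moment. At the first step of a stage, $\bfg$ pays $-\frac14$ and $\pm\bfa$ pay zero. At every other step, \eqref{eq:w} shows that the scheduled column pays $-W(k)$, its negative pays $W(k)$, and $\bfg$ pays at least $-\frac34W(k)$. We may therefore fix a small rational $\epsilon>0$ such that, at all times, the true payoff of the scheduled column is at least $W(k)/8$ below zero and at least $W(k)/8$ below the payoffs of the other two columns.

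\medskip\noindent\textbf{Step 4 (the equilibrium set).}
The set $\{\bfx\in\aff(S_n):\bfa^\top\bfx=0,\ \bfg^\top\bfx\ge0\}$ is a rational affine space or half-space of dimension $n-2$, and it contains $\bfx^*$. Inside it, choose a $d$-dimensional rational polytope $P$ with $\bfx^*\in P\subseteq\intr(S_n)$. Write
\[
P=\{\bfx\in\aff(S_n):\bfb_j^\top\bfx\ge0\text{ for }1\le j\le L\},
\]
where each $\bfb_j$ is rational and each inequality is tight somewhere on $P$. Since $\bfb_j^\top\bfx^*\ge0$, \eqref{eq:xi} allows us to scale the $\bfb_j$ by a small positive rational number so that $\bfb_j^\top\bX(k)\ge-W(k)/16$ for all $j$ and $k$. Set
\[
A=(\bfa\mid-\bfa\mid\bfg\mid\bfb_1\mid\dots\mid\bfb_L).
\]
The first two columns show that $v\le0$. Hence $v=0$ and $\nex=P$, which proves (a). Every column is a best response to some point of $P$, and every row is a best response to the equal mixture of the first two columns. Thus no action is strictly dominated.

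Take $k_1=k_2=\frac12$, $\hat\bfx(0)=\frac12(\bfe_1+\bfe_n)\notin\nex$, and $\hat\bfy(0)=\bfe_1$. By Steps~1 and~3 and the scaling of the $\bfb_j$, every scheduled action is the unique best response, with an advantage bounded away from zero. Perturbing the priors adds small vectors, independent of $k$, to $\bU(k)$ and $\bV(k)$ along the schedule. All sufficiently close priors therefore generate the same actions, and $\hat\bfx(k)\to\bfx^*$. This proves (b).

For the $3\times4$ game in Section~\ref{sec:discussion}, the first three columns are $2\bfa$, $-2\bfa$, and $2\bfg$. Its last column needs no scaling, because $X_2(k)\le2(X_1(k)+X_3(k))$ along the schedule and so its payoff is nonnegative.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:segment}]
We use the slice described after \eqref{eq:segment}. Since $\Omega\subseteq\nex$, Actions~1 and~2 are both played infinitely often, and $\hat x_1(k)+\hat x_2(k)\to8/9$. Moreover, $U_1(k)-U_2(k)=Y_2(k)-Y_3(k)$.

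(a) Under the first hypothesis, Actions~1 and~2 are never tied. Under the second, the trajectory is regular, and $\nex$ contains no vertex of the slice. In both cases Theorem~\ref{thm:main}(b) rules out locking. By Theorem~\ref{thm:main}(a) with $\gamma=1/3$, one of $\hat x_1(k)$ and $\hat x_2(k)$ oscillates by at least $1/6$. Their sum converges, so both do.

(b) Realize the tie-breaking as follows. Whenever Actions~1 and~2 are both best responses, first decide with the appropriate probability whether one of them is played. If so, choose between them by reading the next term of an independent sequence of fair coins with values in $\{1,2\}$.

By Theorem~\ref{thm:main}, on a convergent trajectory these two actions are eventually always tied. All but finitely many of their plays are then determined by the coins. The strong law of large numbers shows that the limit is almost surely $(\frac49,\frac49,\frac19)^\top$.

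Now consider the event that $(p_0,q_0)=(1,1)$, that $(p_1,q_1)=(2,4)$, and that for every $\ell\ge2$ the proportion of ones among the first $\ell$ coins lies in $(\frac18,\frac78)$. The two opening moves are best responses. The event has positive probability: prescribe a long alternating initial string of coins, and apply Hoeffding's inequality and a union bound to the rest.

On this event, induction shows that for every $k\ge2$ we have $Y_2(k)=Y_3(k)=0$ and
\[
\min\{X_1(k),X_2(k)\}>\tfrac18\bigl(X_1(k)+X_2(k)\bigr).
\]
Indeed, the inequality makes column~1 strictly better for Player~2 than columns~2 and~3. As long as those columns are not played, Actions~1 and~2 stay tied and are chosen by the coins, which preserves the inequality. The strong law now gives convergence almost surely on this event.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Abernethy et~al.(2021)]{alw21}
Abernethy, J., Lai, K.A., Wibisono, A., 2021. Fast convergence of fictitious play for diagonal payoff matrices. In: Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 1387--1404.

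\bibitem[Abernethy et~al.(2026)]{alw26}
Abernethy, J., Lazarsfeld, J., Wibisono, A., 2026. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768.

\bibitem[Bezdek and Bezdek(2009)]{bezdek}
Bezdek, D., Bezdek, K., 2009. Shortest billiard trajectories. Geometriae Dedicata 141, 197--206.

\bibitem[Brown(1951)]{brown}
Brown, G.W., 1951. Iterative solution of games by fictitious play. In: Activity Analysis of Production and Allocation. Wiley, 374--376.

\bibitem[Daskalakis and Pan(2014)]{dp}
Daskalakis, C., Pan, Q., 2014. A counter-example to Karlin's strong conjecture for fictitious play. In: Proceedings of the IEEE Symposium on Foundations of Computer Science. arXiv:1412.4840.

\bibitem[Liang et~al.(2026)]{lmz}
Liang, H., Mohammadi, S., Zhang, K., 2026. Fictitious play when agents are not expected-utility maximizers: A geometric analysis in 2-action games. arXiv:2611.17286.

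\bibitem[Monderer and Shapley(1996)]{ms}
Monderer, D., Shapley, L.S., 1996. Fictitious play property for games with identical interests. Journal of Economic Theory 68, 258--265.

\bibitem[Moon(2026)]{moon}
Moon, J., 2026. Zero-sum fictitious play cannot converge to a point. arXiv:2604.07544.

\bibitem[Robinson(1951)]{robinson}
Robinson, J., 1951. An iterative method of solving a game. Annals of Mathematics 54, 296--301.

\bibitem[Shapiro(1958)]{shapiro}
Shapiro, H.N., 1958. Note on a computation method in the theory of games. Communications on Pure and Applied Mathematics 11, 587--593.

\bibitem[Shapley(1963)]{shapley}
Shapley, L.S., 1963. Some topics in two-person games. RAND Memorandum RM-3672-PR.

\bibitem[Wang(2025)]{wang}
Wang, Y., 2025. Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902.
\end{thebibliography}

\end{document}
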